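# On the Invertibility of the Generalized Inverse Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized inverse covariance is a robust substitute for the inverse covariance matrix, and it underlies a convex algorithm for robust PCA. We ask how many samples are needed before its empirical version is invertible. For the ordinary covariance in $\mathbb R^D$ the answer is $D$. The robust estimator may need order $D^2$ samples, even for Gaussian data without outliers. For every centered Gaussian whose inverse covariance is not dominated by one eigenvalue, we determine the threshold up to constants in terms of a small-ball probability. Below the threshold the estimator is exactly singular, and above it the estimator approximates its population version multiplicatively in every direction. For data close to a subspace of codimension $k\ge2$ the threshold is $D^{k/(k-1)}$, and at that scale the dimension of the kernel has an explicit Poisson limit. In codimension two with vanishing noise, the probability of invertibility is asymptotically $\exp(-4D^2/(\pi N))$, where $N$ is the sample size.

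## 1 Introduction

The basic guarantees for Gaussian covariance estimation do not depend on the covariance being estimated. The empirical covariance of $N$ points in $\mathbb R^D$ is invertible once $N\ge D$. With $O(D)$ points it approximates the true covariance up to a factor $1\pm\epsilon$ in every direction (see e.g., [15]). This multiplicative guarantee is the one needed for whitening and for Mahalanobis distances. Some robust estimators share it. Franks and Moitra [5] proved it for Tyler's M-estimator up to logarithmic factors, and Lau and Ramachandran [10] removed those factors. All these results use affine equivariance to reduce to the isotropic case.

The convex methods for robust PCA of [16, 12] are not affinely equivariant (see [11] for a survey, and [13] for subspace recovery by Tyler's estimator). The method of Zhang and Lerman [16] computes a matrix that plays the role of an inverse covariance. Coudron and Lerman [3] introduced its population version. Under assumptions that include a lower bound on a curvature constant, they showed that slightly more than $D^2$ samples suffice to estimate it in the Frobenius norm, nearly as for the ordinary covariance. Such an additive bound says little about small eigenvalues, and in particular it does not decide whether the estimated "inverse covariance" is the inverse of any matrix.

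We find the number of samples that this requires. It can be much larger than $D$, and it depends on the spectrum of the covariance. Zhang and Lerman [16] describe a failure mode in which there are too few outliers to fill the complement of a subspace. The phenomenon here is different, since it persists when $N/D\to\infty$. We know of no earlier superlinear lower bound for this estimator.

### 1.1 The Generalized Inverse Covariance and its Kernel

Let $D\ge2$ and let $x,x_1,\dots,x_N$ be i.i.d. with distribution $N(0,\Sigma)$, where $\Sigma\succ0$. On the set $\mathbb H$ of symmetric $D\times D$ matrices of trace one, consider the energies

$$F(Q)=\mathbb E\|Qx\|,\qquad F_N(Q)=\sum_{j=1}^N\|Qx_j\|. \tag{1.1}$$

Their minimizers $\hat Q$ and $\hat Q_N$ are the generalized inverse covariance and its empirical version. A Gaussian gives no mass to hyperplanes, so $\hat Q$ is unique, and $\hat Q_N$ is almost surely unique when $N>2(D-1)$ [3, Theorems 3.1 and 3.2].

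In noiseless subspace recovery, $\ker\hat Q_N$ is the estimate of the subspace of inliers [16]. Our data lie in general position, so any kernel is spurious.

### 1.2 Main Results

Throughout, $g$ is a standard Gaussian vector, and $\|\cdot\|$ is the Euclidean or spectral norm. We define

$$A=\frac{\Sigma^{-1/2}}{\|\Sigma^{-1/2}\|_F},\qquad p(t)=\mathbb P(\|Ag\|\le t),\qquad \Phi(n)=n\,p(D/n), \tag{1.2}$$

and the critical sample size

$$N_*=N_*(\Sigma)=\inf\{n\in[D,\infty):\ \Phi(n)\le1\}. \tag{1.3}$$

We assume that for some $\kappa\in(0,1)$,

$$\|\Sigma^{-1}\|\le(1-\kappa)\operatorname{tr}(\Sigma^{-1}). \tag{1.4}$$

This does not restrict the condition number. For example, it holds with $\kappa=1/2$ whenever the smallest eigenvalue of $\Sigma$ is repeated. We discuss its role in §2.4.

**Theorem 1.1.** *For $\kappa,\epsilon,\beta\in(0,1)$ there is a constant $K=K(\kappa,\epsilon,\beta)$ with the following property. If $\Sigma$ satisfies (1.4), then $\hat Q\succ0$, $D\le N_*\le3D^2/\sqrt\kappa$, and:*

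*(a) If $N\ge KN_*$, then*

$$\mathbb P\big((1-\epsilon)\hat Q\preceq\hat Q_N\preceq(1+\epsilon)\hat Q\big)\ge1-\beta. \tag{1.5}$$

*(b) If $KD\le N\le N_*/K$, then $\mathbb P(\hat Q_N\text{ is singular})\ge1-\beta$.*

Informally, adding a point to the sample reduces its own normalized residual by about $D/N$, and a smaller residual is reduced exactly to zero. Thus $\Phi(N)$ predicts the number of points that fall into the kernel.

For data near a subspace we find the limit law of this number. We write $P_L$ for the orthoprojector onto $L$ and set

$$s_k=\sqrt2\,\frac{\Gamma(k/2+1)}{\Gamma((k+1)/2)}.$$

**Theorem 1.2.** *Fix $k\ge2$ and let $\Sigma=P_L+\sigma^2P_{L^\perp}$, where $L$ has codimension $k$ and $\sigma>0$. Let $D\to\infty$ with $N/D\to\infty$, $N\le D^3$ and $\sigma N/\sqrt D\to s\in[0,\infty)$. Put $\nu=\dim\ker\hat Q_N$.*

*(a) If $s>s_k$, then $\mathbb P(\nu=0)\to1$.*

*(b) If $s<s_k$, then for every fixed $m\ge1$,*

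$$\mathbb E[\nu(\nu-1)\cdots(\nu-m+1)]=(1+o(1))\Lambda^m,\qquad \Lambda=\frac{(s_k^2-s^2)^{k/2}}{2^{k/2}\,\Gamma(k/2+1)}\cdot\frac{D^k}{N^{k-1}}. \tag{1.6}$$

*Consequently, $\nu$ converges in distribution to a Poisson variable of mean $\Lambda_0$ if $\Lambda\to\Lambda_0<\infty$, and $\nu/\Lambda\to1$ in probability if $\Lambda\to\infty$.*

## 2 Implications and Limitations of the Main Results

From now on, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences. We write $\asymp$ for equality up to such constants.

### 2.1 Sample Complexity

Define the sample complexity of a property as the least $N_0$ such that the property holds with probability at least $0.9$ for all $N\ge N_0$. By Theorem 1.1, invertibility has sample complexity of order $N_*$, and so does the approximation (1.5) for any fixed $\epsilon$. For the lower bound, take $N=\lfloor N_*/K\rfloor$ when $N_*\ge2K^2D$. Otherwise take $N=D-1$, for which the minimal energy is zero and every minimizer is singular.

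The proof also gives $cA^2\preceq\hat Q\preceq CA^2$. Hence $N_*$ is also the order of the sample size at which $\hat Q_N$ approximates $\Sigma^{-1}/\operatorname{tr}(\Sigma^{-1})$ within constant factors.

### 2.2 Noisy Subspaces

**Proposition 2.1.** *Let $\Sigma=P_L+\sigma^2P_{L^\perp}$, where $0<\sigma\le1$ and $L$ has codimension $2\le k\le D/2$. Then, with absolute constants,*

$$N_*\asymp\min\big\{D^{k/(k-1)},\ D+\sqrt{kD}/\sigma\big\}. \tag{2.1}$$

*Proof.* Put $d=D-k$ and $\rho^2=\sigma^2d/(k+\sigma^2d)$. The second term in (2.1) is of order $D/\rho$, and $\|Ag\|^2=(1-\rho^2)\chi_k^2/k+\rho^2\chi_d^2/d$ with independent summands. Recall that $\mathbb P(\chi_j^2\le jt^2)$ is at most $(Ct)^j$, and is at least $(ct)^j$ when $t\le1$.

We have $p(t)\le(Ct/\rho)^d$, and $p(t)\le Ct^2$ by Lemma 3.2 below. Their geometric mean gives $\Phi(n)\le CD(CD/(n\rho))^{d/2}$, so $N_*\le CD/\rho$. If $\rho^2>1/2$, this is at most $CD$. If $\rho^2\le1/2$, then $p(t)\le(Ct)^k$, which gives $N_*\le CD^{k/(k-1)}$.

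Conversely, for $2\rho\le t\le1$ we have $p(t)\ge\mathbb P(\chi_k^2\le kt^2/2)\,\mathbb P(\chi_d^2\le2d)\ge(ct)^k$. Thus $\Phi(n)>1$ whenever $D\le n<\min\{D/(2\rho),cD^{k/(k-1)}\}$. ∎

For small noise, codimensions $2,3,4,\dots$ therefore require $D^2,D^{3/2},D^{4/3},\dots$ samples. In particular, the bound $N_*=O(D^2)$ is attained. A linear number of samples suffices for all noise levels exactly when $k$ is at least of order $\log D$.

### 2.3 A Polynomial Spectrum

Superlinear thresholds also occur without a spectral gap. Let the coordinates of $x$ be the successive differences of $D+1$ independent standard Gaussians. The eigenvalues of $\Sigma$ are $4\sin^2(\pi j/(2D+2))$, so those of $A$ satisfy $a_j\asymp1/j$.

Let $C/\sqrt D\le t\le c$. Bounding the density of the first $l$ coordinates by its maximum gives $p(t)\le(Ct\sqrt l)^l$. Taking $l$ to be a small multiple of $t^{-2}$ yields $p(t)\le e^{-c/t^2}$. If $l$ is a large multiple of $t^{-2}$, then $\sum_{j>l}a_j^2g_j^2\le t^2/2$ with probability at least $1/2$. Independently, $a_j^2g_j^2\le t^2/(2l)$ for all $j\le l$ with probability at least $\prod_{j\le l}(cj/l)\ge e^{-Cl}$. Hence $\log(1/p(t))\asymp t^{-2}$, and

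$$N_*\asymp D\sqrt{\log D}.$$

### 2.4 Noisy Hyperplanes

Without (1.4), no sample size depending only on $D$ guarantees invertibility.

**Proposition 2.2.** *Fix $D$ and $N>2(D-1)$, and let $\Sigma=\operatorname{diag}(\sigma^2,1,\dots,1)$. Then $\mathbb P(\operatorname{rank}\hat Q_N=1)\to1$ as $\sigma\to0$.*

*Proof.* Write $x_j=(\sigma y_j,z_j)$ and let $F_0=\min_\theta\sum_j|y_j-\langle\theta,z_j\rangle|$. Almost surely this linear program has a solution $\theta$ whose residuals vanish on a set $J$ of exactly $D-1$ indices. By optimality, there are $\varsigma_j\in[-1,1]$ with $\sum\varsigma_jz_j=0$, equal to the signs of the residuals outside $J$. For each fixed choice of $J$ and of these signs, the solution $(\varsigma_j)_{j\in J}$ of this linear system has a density. Hence $|\varsigma_j|<1$ on $J$ almost surely.

Let $b$ be the unit vector in the direction $(1,-\sigma\theta)$. The points $x_j$, $j\in J$, form a basis of $b^\perp$, and $\sum\varsigma_jx_j=\sigma F_0e_1$. The matrix $\sigma F_0(b_1I-be_1^T)$ annihilates $b$, so it equals $\sum_{j\in J}v_jx_j^T$ with $v_j=O(\sigma)$. Put $v_j=0$ outside $J$ and $u_j=\varsigma_jb+v_j$. Then $\sum u_jx_j^T$ is a multiple of $I$, and for small $\sigma$ each $u_j$ is a subgradient of the norm at $bb^Tx_j$. Thus $\hat Q_N=bb^T$. ∎

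We do not prove that $N_*$ remains the threshold uniformly as $\kappa\to0$, and we treat only Gaussian data. Our lower bounds concern $\hat Q_N$ as an inverse covariance. They do not preclude approximate recovery of a subspace of known dimension from fewer samples.

## 3 Proof of Theorem 1.1

### 3.1 Plan of the Proof

In §3.2 we describe the kernel and give a deterministic condition that forces a point into it. In §3.3 we estimate small-ball probabilities. In §3.4 we show that deleting one point changes every residual by at most order $D/N$, regardless of the conditioning of $\Sigma$. We prove part (a) in §3.5 and part (b) in §3.6.

The leave-one-out description of residuals follows the approach of El Karoui et al. [4] to robust regression. Deducing stability from strong convexity is a standard argument [1], and our uniform lower bounds use the small-ball method [9]. Small-ball estimates play a related role for the geometric median in [14].

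### 3.2 Optimality Conditions and the Kernel

The symmetry constraint in $\mathbb H$ may be dropped. Indeed, if $\operatorname{tr}Q=1$, then $|Q|=(Q^TQ)^{1/2}$ has the same energy as $Q$, and $\operatorname{tr}|Q|>1$ unless $Q=|Q|$. So when the data span $\mathbb R^D$, every minimizer over all trace-one matrices is symmetric and positive semidefinite (cf. [16, Lemma 14]). The same holds for $F$.

Rescaling $\Sigma$ changes none of $\hat Q$, $\hat Q_N$ and $N_*$, so we assume $A=\Sigma^{-1/2}$. Put $g_j=Ax_j$ and $B=QA^{-1}$. The $g_j$ are standard Gaussian, $Qx_j=Bg_j$, and $\operatorname{tr}Q=\langle B,A\rangle$ in the Frobenius inner product. Let

$$\tau(B)=(\|B\|_F^2-\|B\|^2)^{1/2},$$

which is the Frobenius distance from $B$ to the matrices of rank at most one. Then (1.4) reads $\tau(A)^2\ge\kappa$.

For $\mathcal I\subseteq[N]$, write $\operatorname{av}_{\mathcal I}$ for $\frac1N\sum_{j\in\mathcal I}$. We omit $\mathcal I$ when it is clear, and we write $a\vee b=\max(a,b)$. For $0\le\delta\le1$ we use the regularization of [16]: let $\rho_\delta(y)=\|y\|$ if $\|y\|\ge\delta$, and $\rho_\delta(y)=(\|y\|^2+\delta^2)/(2\delta)$ otherwise. Consider the problem

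$$\text{minimize }\operatorname{av}_{\mathcal I}\rho_\delta(Bg_j)\quad\text{subject to }\langle B,A\rangle=1. \tag{3.1}$$

A feasible $B$ is optimal if and only if there are subgradients $u_j\in\partial\rho_\delta(Bg_j)$ and a scalar $\lambda$ with

$$\operatorname{av}_{\mathcal I}u_jg_j^T=\lambda A. \tag{3.2}$$

We call $r_j=\|Bg_j\|$ the residuals. Always $\|u_j\|\le1$, and $u_j=Bg_j/(r_j\vee\delta)$ unless $r_j=\delta=0$. Pairing (3.2) with $B$ gives $\lambda=\operatorname{av}r_j^2/(r_j\vee\delta)$, where $0/0=0$. For $\delta=0$ and $\mathcal I=[N]$, equation (3.2) becomes

$$\sum_ju_jx_j^T=F_N(\hat Q_N)\,I. \tag{3.3}$$

**Lemma 3.1.** *Suppose that $N>D$ and that any $D$ of the points are linearly independent.*

*(i) The sample points in $\ker\hat Q_N$ form a basis of it, and each has norm at least $F_N(\hat Q_N)$.*

*(ii) Let $Q'$ be a minimizer for the sample without $x_i$, with energy $F'$ on that sample. Put $r=\|Q'x_i\|$ and $q=x_i^TQ'x_i$. If $q>2r(F'+r)$, then $\hat Q_Nx_i=0$.*

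*Proof.* Write $\hat F=F_N(\hat Q_N)>0$.

(i) Let $v\in\ker\hat Q_N$. If $\hat Q_Nx_j\ne0$, then $u_j$ is in the range of $\hat Q_N$, so $\langle u_j,v\rangle=0$. By (3.3), $\hat Fv=\sum\langle u_j,v\rangle x_j$, where the sum runs over the points in the kernel. These points lie in a proper subspace, so they are independent. If $x_i$ is one of them, taking $v=x_i$ gives $\hat F=\langle u_i,x_i\rangle\le\|x_i\|$.

(ii) Let $u_j'$ and $r_j'$ be the subgradients and residuals of $Q'$. We have $0\le\hat F-F'\le r$ and

$$u_ix_i^T+\sum_{j\ne i}(u_j-u_j')x_j^T=(\hat F-F')I. \tag{3.4}$$

Pairing with $Q'$ gives $\sum_{j\ne i}r_j'(1-\langle u_j,u_j'\rangle)\le r$, and hence $\sum_{j\ne i}r_j'\|u_j-u_j'\|^2\le2r$. Next, $\langle x_j,Q'x_i\rangle=r_j'\langle u_j',x_i\rangle$, so (3.3) for $Q'$ gives $\sum_{j\ne i}r_j'\langle u_j',x_i\rangle^2=F'q$. Apply (3.4) to the vector $Q'x_i$ and use Cauchy–Schwarz:

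$$q\|u_i\|\le r^2+\sqrt{2rF'q}\le r^2+rF'+q/2<q.$$

Thus $\|u_i\|<1$, which forces $\hat Q_Nx_i=0$. ∎

### 3.3 Small-Ball Estimates

The law of $\|Bg\|$ depends only on the eigenvalues of $BB^T$. Therefore

$$B_1B_1^T\preceq B_2B_2^T\quad\Longrightarrow\quad\mathbb P(\|B_2g\|\le t)\le\mathbb P(\|B_1g\|\le t). \tag{3.5}$$

**Lemma 3.2.** *If $\|B\|_F\ge1$, then $\mathbb P(\|Bg\|\le t)\le3t^2/\tau(B)$. In particular, $N_*\le3D^2/\sqrt\kappa$. Moreover,*

$$\Phi(n)\le C\sqrt{N_*/n}\ \ \text{for }n\ge N_*,\qquad \Phi(n)\ge c\sqrt{N_*/n}\ \ \text{for }D\le n<N_*. \tag{3.6}$$

*Proof.* Let $b_j$ be the singular values of $B$. Then

$$\mathbb P(\|Bg\|\le t)\le\sqrt e\,\mathbb Ee^{-\|Bg\|^2/(2t^2)}=\sqrt e\prod_j(1+b_j^2/t^2)^{-1/2}\le\sqrt e\,t^2\Big(\sum_{j<l}b_j^2b_l^2\Big)^{-1/2}.$$

The last sum equals $\frac12\sum_jb_j^2(\|B\|_F^2-b_j^2)\ge\tau(B)^2/2$, which proves the first claim.

For any symmetric convex set $\mathcal K$, the function $z\mapsto\log\mathbb P(g\in e^z\mathcal K)$ is concave [2]. Since $p(2)\ge3/4$, the first claim gives $t_0=t_0(\kappa)\in(0,1)$ such that $p(t)\le(t/2)^{3/2}p(2)$ for $t\le t_0$. Comparing slopes of chords of $z\mapsto\log p(e^z)$ gives $p(\theta t)\le\theta^{3/2}p(t)$ for $t\le t_0$ and $\theta\le1$. By monotonicity of $p$, it follows that $p(\theta t)\le(\theta/t_0)^{3/2}p(t)$ for all $\theta,t\in(0,1]$. Thus $\Phi(n')\le C\sqrt{n/n'}\,\Phi(n)$ for $D\le n\le n'$. Finally, $\Phi(N_*)\le1$ by continuity, with equality if $N_*>D$. ∎

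### 3.4 Stability under Deletion of a Point

In this subsection $A$ may be any matrix with $D$ columns such that $\|A\|_F=1$ and $\tau(A)^2\ge\kappa$. We put

$$\omega=(D+\log N)/N$$

and assume that $N/D$ is large enough that $\omega\le1$.

#### 3.4.1 Regular Samples

Given constants $\eta_0$ and $C_0$, call $\mathcal I$ *regular* if the following hold.

- **(R1)** For all symmetric $W$ of rank at most $4$ and all $t\ge0$, the average $\operatorname{av}_{\mathcal I}\mathbf 1\{|g_j^TWg_j|>t\}$ is within $\eta_0$ of $\mathbb P(|g^TWg|>t)$.
- **(R2)** For all nonempty $J\subseteq\mathcal I$, we have $\|\sum_{j\in J}g_jg_j^T\|\le C_0\big(D+|J|\log(eN/|J|)\big)$.

Let $\mathcal G$ be the event that every $\mathcal I$ with $|\mathcal I|\ge N-2$ is regular.

**Lemma 3.3.** *For each $b\ge10$ there is $C_0=C_0(b)$ such that $\mathbb P(\mathcal G)\ge1-N^{-b}$ whenever $N/D$ exceeds a constant depending on $b$ and $\eta_0$.*

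*Proof.* The sets in (R1) are defined by two polynomial inequalities of bounded degree in $O(D)$ parameters, so their VC dimension is $O(D)$ [6]. By the Vapnik–Chervonenkis inequality, (R1) holds for $[N]$ with $\eta_0/2$ in place of $\eta_0$, except with probability exponentially small in $N$. Deleting two points changes the averages by at most $2/N$.

A $D\times l$ standard Gaussian matrix has norm above $\sqrt D+\sqrt l+t$ with probability at most $2e^{-t^2/2}$ [15, Corollary 5.35]. For (R2), take $t^2=2(b+3)\,l\log(eN/l)$ and sum over the at most $(eN/l)^l$ sets of each size $l$. ∎

We take $b=10$ in §3. The constant $\eta_0\le1/300$ is fixed in the proof of Lemma 3.4. For regular $\mathcal I$, $j\in\mathcal I$ and $J\subseteq\mathcal I$, condition (R2) gives

$$\|g_j\|^2\le CN\omega,\qquad\|\operatorname{av}_Jg_jg_j^T\|\le C\big(\omega+(|J|/N)^{3/4}\big)\le C. \tag{3.7}$$

A polynomial $f$ of degree $l$ in $g$ satisfies $\|f\|_{L^4}\le3^{l/2}\|f\|_{L^2}$ [7, Theorem 5.10]. By the Paley–Zygmund inequality,

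$$\mathbb P(|f|>\|f\|_{L^2}/2)\ge9^{1-l}/16\qquad\text{if }f\ne0. \tag{3.8}$$

Combining the case $l=2$ with (R1), we obtain

$$\operatorname{av}_{\mathcal I}|g_j^TWg_j|^{1/2}\ge c\,\mathbb E|g^TWg|^{1/2}\qquad(\operatorname{rank}W\le4). \tag{3.9}$$

In particular, $\operatorname{av}|\langle v,g_j\rangle|\ge c\|v\|$ for all $v$. Taking $v=H^T\gamma$ and averaging over a standard Gaussian $\gamma$ gives $\operatorname{av}\|Hg_j\|\ge c\|H\|_F$ for all $H$.

#### 3.4.2 Deterministic Estimates

**Lemma 3.4.** *If $\mathcal I$ is regular, then every minimizer $B$ of (3.1) satisfies*

$$1\le\|B\|_F\le C,\quad c\le\lambda\le C,\quad BB^T\preceq CAA^T,\quad\operatorname{av}u_ju_j^T\succeq cAA^T,\quad\tau(B)\ge c.$$

*Proof.* Feasibility gives $\|B\|_F\ge1$. Comparison with $A$ gives $c\|B\|_F\le\operatorname{av}r_j\le\operatorname{av}\rho_\delta(Ag_j)\le C$. By Cauchy–Schwarz, $(\operatorname{av}r_j)^2/\operatorname{av}(r_j\vee\delta)\le\lambda\le\operatorname{av}r_j$, which proves the second claim. For any vector $v$, equation (3.2) gives

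$$\lambda\langle A^Tv,B^Tv\rangle=\operatorname{av}\frac{\langle B^Tv,g_j\rangle^2}{r_j\vee\delta}\ge\frac{(\operatorname{av}|\langle B^Tv,g_j\rangle|)^2}{\operatorname{av}(r_j\vee\delta)}\ge c\|B^Tv\|^2,$$

$$\lambda\|A^Tv\|=\|\operatorname{av}\langle v,u_j\rangle g_j\|\le C(\operatorname{av}\langle v,u_j\rangle^2)^{1/2}.$$

These prove the third and fourth claims. So far no constant depends on $\eta_0$.

The last claim is clear if $\|B\|\le1/2$. Otherwise let $z,v$ be top left and right singular vectors of $B$, and put $P=I-zz^T$. Then $\|PB\|_F=\tau(B)$, $\|PA\|_F^2\ge\kappa$ and $r_j\ge|\langle v,g_j\rangle|/2$. By (R1), at most $(2t+\eta_0)N$ indices have $r_j\le t$. The fourth claim now gives

$$c\kappa\le\operatorname{av}\|Pu_j\|^2\le2t+\eta_0+C\tau(B)^2/t^2.$$

Fix $t$ and $\eta_0$ to be small multiples of $\kappa$. ∎

**Lemma 3.5.** *Let $\mathcal I$ be regular. Let $B,B'$ be feasible, with Frobenius norms at most $C$ and $\tau(B)\ge c$. For any $u_j\in\partial\rho_\delta(Bg_j)$, $u_j'\in\partial\rho_\delta(B'g_j)$ and $\alpha\in\mathbb R$,*

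$$\|B-B'\|_F\le C\,\|\operatorname{av}_{\mathcal I}(u_j-u_j')g_j^T-\alpha A\|_F.$$

*Proof.* Since $\langle A,B-B'\rangle=0$, it suffices to show that

$$\Delta:=\operatorname{av}\langle u_j-u_j',(B-B')g_j\rangle\ge c\|B-B'\|_F^2.$$

Let $y,y'$ be nonzero vectors with norms $r,r'$, angle $\phi$ and subgradients $u,u'$. Write $\|y\wedge y'\|=rr'\sin\phi$. Then

$$\langle u-u',y-y'\rangle=(\|u\|-\|u'\|)(r-r')+(\|u\|r'+\|u'\|r)(1-\cos\phi)\ge\frac{\|y\wedge y'\|^2}{(r+r'+1)^3}.$$

Here the first summand is nonnegative, $\|u\|r'+\|u'\|r\ge2rr'/(r+r'+1)$, and $1-\cos\phi\ge\frac12\sin^2\phi$. By convexity, the resulting bound also holds when $y$ or $y'$ is zero. Since $\operatorname{av}(r_j+r_j'+1)\le C$, Hölder's inequality gives

$$\Delta\ge c\big(\operatorname{av}\|Bg_j\wedge B'g_j\|^{1/2}\big)^4.$$

For independent standard Gaussians $\gamma_1,\gamma_2$, the variable $\langle\gamma_1,y\rangle\langle\gamma_2,y'\rangle-\langle\gamma_2,y\rangle\langle\gamma_1,y'\rangle$ is distributed as $\|y\wedge y'\|$ times a $2\times2$ Gaussian determinant. For $y=Bg$ and $y'=B'g$, it is a quadratic form in $g$ of rank at most $4$. Apply (3.9) to this form and average over $\gamma_1,\gamma_2$. Then apply (3.8) to the quartic polynomial $\|Bg\wedge B'g\|^2$. We obtain

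$$\Delta\ge c\big(\mathbb E\|Bg\wedge B'g\|^{1/2}\big)^4\ge c\,\mathbb E\|Bg\wedge B'g\|^2.$$

Write $B'-B=H+\theta B$ with $\langle H,B\rangle=0$. Pairing with $A$ gives $|\theta|\le\|H\|_F$, so $\|B'-B\|_F\le C\|H\|_F$. Also $Bg\wedge B'g=Bg\wedge Hg$, and Wick's formula gives

$$\mathbb E\|Bg\wedge Hg\|^2=\|B\|_F^2\|H\|_F^2-\|B^TH\|_F^2+2\|HB^T\|_F^2-\operatorname{tr}\big((HB^T)^2\big)\ge\tau(B)^2\|H\|_F^2.\qquad∎$$

#### 3.4.3 Small Residuals

From now on, $B$, $B^{(i)}$ and $B^{(ij)}$ are the minimizers of (3.1) of least Frobenius norm for the full sample, the sample without $g_i$, and the sample without $g_i,g_j$. Put $r_j^{(i)}=\|B^{(i)}g_j\|$, including for $j=i$.

Subtract two instances of (3.2) and apply Lemma 3.5 on the smaller index set. The right side is then $C/N$ times the norm of the single deleted term. By (3.7), on $\mathcal G$ we have

$$\|B-B^{(i)}\|_F\vee\|B^{(i)}-B^{(ij)}\|_F\le C\sqrt{\omega/N},\qquad|r_j-r_j^{(i)}|\le C\omega. \tag{3.10}$$

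Define

$$n(t)=\#\{j:r_j\le t\},\qquad S_t=\operatorname{av}\frac{g_jg_j^T}{r_j\vee t}.$$

**Lemma 3.6.** *For $\omega\le t\le t'\le1$,*

$$\mathbb E[\mathbf 1_{\mathcal G}\,n(t)]\le CNt^2,\qquad\mathbb E[\mathbf 1_{\mathcal G}\|S_t-S_{t'}\|]\le C(\omega/t+\sqrt{t'}),\qquad\mathbb E[\mathbf 1_{\mathcal G}\|S_t\|]\le C.$$

*Proof.* On $\mathcal G\cap\{r_i\le t\}$ we have $\|B^{(i)}g_i\|\le Ct$ and $\tau(B^{(i)})\ge c$. Since $B^{(i)}$ is independent of $g_i$, Lemma 3.2 gives the first bound. Next,

$$S_t-S_{t'}=\int_t^{t'}\operatorname{av}\big(\mathbf 1\{r_j\le z\}g_jg_j^T\big)\,\frac{dz}{z^2}.$$

By (3.7), Jensen's inequality and the first bound, the norm of the inner average has expectation at most $C(\omega+z^{3/2})$ on $\mathcal G$. Integration gives the second bound. The third follows by taking $t'=1$, since $\|S_1\|\le C$ on $\mathcal G$. ∎

### 3.5 Completing the Proof of Part (a)

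There is a circularity to avoid. To exclude small residuals we need a lower bound on $B^{(i)}$, which in turn requires an upper bound on the reciprocals of the residuals. We therefore solve the regularized problem and show that the regularization is inactive.

Let $N\ge KN_*$ and fix $R\ge1$ and $\eta\in(0,1)$. We write $o(1)$ for quantities that tend to zero as $K\to\infty$, uniformly in $D$, $N$ and $\Sigma$, when the other parameters are fixed. Thus $\omega=o(1)$. Set $\delta=R\omega$, which is below $\eta$ for large $K$.

*The regularization is inactive.* By (3.2), $B^{(i)}S^{(i)}=\lambda^{(i)}A$, where $S^{(i)}=\operatorname{av}_{j\ne i}g_jg_j^T/(r_j^{(i)}\vee\delta)$. By (3.10), $S^{(i)}\preceq CS_\delta$ on $\mathcal G$. Hence, on $\mathcal G\cap\{\|S_\delta\|\le R\}$, every $i$ satisfies

$$B^{(i)}(B^{(i)})^T\succeq cR^{-2}AA^T,$$

and $r_i\le\delta$ implies $\|B^{(i)}g_i\|\le C\delta$. By independence and (3.5),

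$$\mathbb P\big(\mathcal G,\ \|S_\delta\|\le R,\ \min_ir_i\le\delta\big)\le Np(CR^2\omega).$$

If $\log N\le D$, the right side is at most $R'\Phi(N/R')$ with $R'=2CR^2$, which is $o(1)$ by (3.6). Otherwise, Lemma 3.2 bounds it by $CR^4\log^2N/N=o(1)$. By Lemma 3.6 and Markov's inequality, the event $\mathcal E=\mathcal G\cap\{\min_ir_i>\delta\}$ therefore has probability at least $1-C/R-o(1)$. On $\mathcal E$, the matrix $B$ also satisfies (3.2) for the unregularized problem, so

$$\hat Q_N=\lambda AS_\delta^{-1}A. \tag{3.11}$$

*The population problem.* Put $B_*=\hat QA^{-1}$, $r_*=\|B_*g\|$ and $S_t^*=\mathbb E[gg^T/(r_*\vee t)]$. The population energy is differentiable away from zero, so $\mathbb E[B_*gg^T/r_*]=\lambda_*A$. The proof of Lemma 3.4 applies with $\mathbb E$ in place of $\operatorname{av}$.

Hölder's inequality and Lemma 3.2 give $\|\mathbb E[\mathbf 1\{r_*\le z\}gg^T]\|\le Cz^{3/2}$. Integrating as in Lemma 3.6, we find $\|S_0^*-S_\eta^*\|\le C\sqrt\eta$ and $\|S_0^*\|\le C$. Also $v^TS_0^*v\ge(\mathbb E|\langle v,g\rangle|)^2/\mathbb Er_*\ge c\|v\|^2$. Thus

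$$\hat Q=\lambda_*A(S_0^*)^{-1}A\succ0,\qquad cI\preceq S_0^*\preceq CI. \tag{3.12}$$

*Comparison.* Let $\tilde S=\operatorname{av}g_jg_j^T/(\|B_*g_j\|\vee\eta)$ and write

$$S_\delta-S_0^*=(S_\delta-S_\eta)+(S_\eta-\tilde S)+(\tilde S-S_\eta^*)+(S_\eta^*-S_0^*).$$

On $\mathcal G$, the first and fourth terms have expected norm at most $C(1/R+\sqrt\eta)$. The third is the error of an empirical second moment matrix of i.i.d. sub-Gaussian vectors. It is of order $\sqrt{D/N}$ in probability, with a constant depending on $\eta$ [15, Remark 5.40].

For the second term, put $\Delta=\|B-B_*\|_F$. On $\mathcal E$, Lemma 3.5 for the unregularized energy gives

$$\Delta\le C\,\Big\|\operatorname{av}\frac{B_*g_jg_j^T}{\|B_*g_j\|}-\lambda_*A\Big\|_F.$$

The last norm has mean square at most $D/N$. By (3.7), at most $CN\Delta$ indices have $\|(B-B_*)g_j\|>\sqrt\Delta$. The weights $1/(r\vee\eta)$ are bounded by $\eta^{-1}$ and are $\eta^{-2}$-Lipschitz in $r$. Another use of (3.7) gives

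$$\|S_\eta-\tilde S\|\le C\eta^{-2}\sqrt\Delta+C\eta^{-1}(\omega+\Delta^{3/4}),$$

which tends to zero in probability on $\mathcal E$.

For fixed $\epsilon'\in(0,1)$, the event $\mathcal E\cap\{\|S_\delta-S_0^*\|\le\epsilon'\}$ thus has probability at least $1-C(1/R+\sqrt\eta)/\epsilon'-o(1)$. Take $\epsilon'=c\epsilon$. Since both matrices have trace one, (3.11) and (3.12) give $(1-\epsilon)\hat Q\preceq\hat Q_N\preceq(1+\epsilon)\hat Q$ on this event. Choosing $R$ and $\eta$, and then $K$, proves (a). ∎

### 3.6 Completing the Proof of Part (b)

Let $\delta=0$ and $KD\le N\le N_*/K$, and keep the meaning of $o(1)$. Since $N_*\le CD^2$, we have $D\ge cK^2$. For large $K$ we also have $N\le D^2$ and $\omega\le2D/N$. We will verify the condition of Lemma 3.1(ii) for some point.

**Lemma 3.7.** *For fixed $\ell\in(0,1)$, with probability $1-o(1)$ some $i$ satisfies $r_i^{(i)}\le2\ell D/N$.*

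*Proof.* The function $p$ may be very steep, so we apply the second moment method to a smoothed and normalized count. Put $t=\ell D/N$ and $p_0=p(t/C_1)$, where $C_1\ge1$ is such that $BB^T\preceq C_1^2AA^T$ in Lemma 3.4. By (3.6), $Np_0=(\ell/C_1)\Phi(C_1N/\ell)\to\infty$. Define

$$\varphi(y)=N^{-3(\|y\|/t-1)_+},\qquad\psi(H)=p_0\vee\mathbb E_g\varphi(Hg),\qquad Y_i=\frac{\varphi(B^{(i)}g_i)}{\psi(B^{(i)})}.$$

When $[N]\setminus\{i\}$ is regular, (3.5) shows that $\psi(B^{(i)})=\mathbb E_g\varphi(B^{(i)}g)$. Therefore

$$1-N^{-10}\le\mathbb EY_i\le1,\qquad 0\le Y_i\le1/p_0=o(N),\qquad\mathbb EY_i^2=o(N).$$

For $i\ne j$, define $Y_i^j$ in the same way with $B^{(ij)}$ in place of $B^{(i)}$. Conditional independence gives $\mathbb E[Y_i^jY_j^i]\le1$.

The matrix $H=B^{(i)}-B^{(ij)}$ is independent of $g_i$, and $\|H\|_F\le C\sqrt D/N$ on $\mathcal G$ by (3.10). For any fixed $H$ of this size, Gaussian concentration gives, with probability at least $1-N^{-10}$,

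$$\frac{3\log N}{t}\|Hg\|\le\theta:=\frac{C\log^{3/2}N}{\ell\sqrt D}=o(1).$$

The function $\log\varphi$ is Lipschitz with constant $(3\log N)/t$. Apply the last bound to $g_i$, and also inside the expectation defining $\psi$. Outside an event of probability $2N^{-10}$, we obtain

$$\varphi(B^{(i)}g_i)\le e^\theta\varphi(B^{(ij)}g_i),\qquad\psi(B^{(ij)})\le e^\theta\psi(B^{(i)})+N^{-10}.$$

As $\psi\ge1/N$, these imply $Y_i\le(1+o(1))Y_i^j$. Since $Y_iY_j\le N^2$ always, we conclude that $\mathbb E[Y_iY_j]\le1+o(1)$. By Chebyshev's inequality, $\frac1N\sum Y_i\to1$ in probability. But if $r_i^{(i)}>2t$ for every $i$, then every $Y_i\le N^{-2}$. ∎

It remains to bound $q_i=x_i^TQ^{(i)}x_i$ from below, where $Q^{(i)}=B^{(i)}A$. The matrix $T=A^{-1}Q^{(i)}A^{-1}$ is positive semidefinite, $B^{(i)}=AT$ and $q_i=g_i^TTg_i$. Let $J_i=\{j\ne i:r_j^{(i)}\le\omega\}$, let $P_i$ project onto $\{g_j:j\in J_i\}^\perp$, and put

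$$S'=\operatorname{av}_{j\notin J_i\cup\{i\}}\ g_jg_j^T/r_j^{(i)}.$$

Multiply (3.2) for $B^{(i)}$ by $A^{-1}$ on the left, and by $P_i$ or $T$ on the right. This gives $TS'P_i=\lambda^{(i)}P_i$ and $TS'T\preceq\lambda^{(i)}T$. By Cauchy–Schwarz,

$$\lambda^{(i)}\|P_ig_i\|^2=g_i^TTS'P_ig_i\le\big(\lambda^{(i)}q_i\|S'\|\big)^{1/2}\|P_ig_i\|.$$

On $\mathcal G$, the estimate (3.10) gives $S'\preceq CS_\omega$ and $|J_i|\le n(C\omega)$. In particular, $q_i\ge c\|P_ig_i\|^2/\|S_\omega\|$.

By Lemma 3.6, with probability at least $1-C/R-o(1)$ the event $\mathcal G$ holds together with $\|S_\omega\|\le R$ and $n(C\omega)\le D/2$. Since $P_i$ is independent of $g_i$, the probability that some $i$ has $\operatorname{rank}P_i\ge D/2$ and $\|P_ig_i\|^2<D/4$ is at most $Ne^{-cD}=o(1)$. So, with probability at least $1-C/R-o(1)$, all $q_i\ge cD/R$.

For the index supplied by Lemma 3.7, we have $r\le2\ell D/N$ and $F'=N\lambda^{(i)}\le CN$, so $2r(F'+r)\le C\ell D$. Choose $R$ large in terms of $\beta$, then $\ell$ small, and then $K$ large. Lemma 3.1(ii) proves (b). ∎

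## 4 Proof of Theorem 1.2

We first express the event that given points lie in the kernel through a conditionally Gaussian matrix. This adapts the way Koenker and Bassett [8] characterize the observations interpolated by a regression quantile. Constants in this section may depend on $k$, $m$ and $s$.

Choose coordinates so that $L^\perp$ is spanned by the first $k$ axes. Let $\Pi$ and $\Pi'$ extract the first $k$ and last $D-k$ coordinates. Then

$$A=\operatorname{diag}(aI_k,\,a\sigma I_{D-k}),\qquad a=(k+\sigma^2(D-k))^{-1/2}\to k^{-1/2},\qquad\|\Pi'A\|_F=O(D/N).$$

Put $A_0=k^{-1/2}\Pi^T\Pi$ and $\lambda_0=\mathbb E\|A_0g\|=\sqrt k/s_k$. Note that $\|A-A_0\|_F\to0$.

### 4.1 An Exact Criterion for Lying in the Kernel

Fix $m\ge0$. Let $G=[g_1,\dots,g_m]$ and $V=G^TG/D$, and let $P$ project onto the orthogonal complement of the columns of $G$. The *reduced problem* is to minimize $\sum_{j>m}\|Bg_j\|$ subject to $B=BP$ and $\langle B,A\rangle=1$. Let $B'$ be its minimizer of least Frobenius norm and $N\lambda'$ its value. Its subgradients satisfy

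$$\sum_{j>m}u_j(Pg_j)^T=N\lambda'AP. \tag{4.1}$$

They are almost surely unique, because the vectors $Pg_j$ annihilated by $B'$ are linearly independent.

All these objects are measurable with respect to the $\sigma$-field $\mathcal F$ generated by $G$ and $(Pg_j)_{j>m}$. The vectors $\xi_j=(G^TG)^{-1/2}G^Tg_j$, $j>m$, are i.i.d. standard Gaussians in $\mathbb R^m$, independent of $\mathcal F$. Set

$$Z=\frac1{\sqrt N}\sum_{j>m}u_j\xi_j^T,\qquad U=\frac ND\lambda'AGV^{-1}-\sqrt{\frac ND}\,ZV^{-1/2}. \tag{4.2}$$

**Lemma 4.1.** *Almost surely, $x_1,\dots,x_m\in\ker\hat Q_N$ if and only if every column of $U$ has norm at most one.*

*Proof.* Multiplying on the right by $P$ and by $G$ shows that $U$ is the unique solution of

$$UG^T+\sum_{j>m}u_jg_j^T=N\lambda'A.$$

If its columns have norm at most one, this is (3.2), so $B'A=\hat Q_N$. Conversely, suppose that $\hat Q_N$ annihilates $x_1,\dots,x_m$. The full and reduced problems then have the same value, so $B'A=\hat Q_N$ by uniqueness. The full subgradients with $j>m$ satisfy (4.1) and hence equal the $u_j$. The remaining ones must be the columns of $U$. ∎

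### 4.2 Asymptotics of the Reduced Problem

Identify the range of $P$ with $\mathbb R^{D-m}$. Given $G$, the reduced problem is an instance of (3.1) with $\delta=0$ and matrix $AP/\|AP\|_F$, up to scaling. Let $\mathcal R\in\mathcal F$ be the event that $\frac12I\preceq V\preceq2I$, that $\|\Pi(I-P)\|_F\le1/10$, and that the event $\mathcal G$ of the reduced sample holds with $b=km+10$. Since $N\le D^3$,

$$\mathbb P(\mathcal R^c)\le Ce^{-cD}+(N-m)^{-b}=o(N^{-km}). \tag{4.3}$$

On $\mathcal R$ and for large $D$, we have $\|AP-A\|_F\le1/10$ and $\tau(A)^2\ge1/2$. Thus §3.4 applies with $\kappa=1/3$. In this section $\operatorname{av}$ denotes $\frac1N\sum_{j>m}$. With $M=\operatorname{av}(\Pi u_j)(\Pi u_j)^T$, Lemma 3.4 gives

$$c\le\lambda'\le C,\qquad cI_k\preceq M\preceq I_k\qquad\text{on }\mathcal R. \tag{4.4}$$

**Lemma 4.2.** *Fix $h\in\mathbb R^{k\times m}$ and condition on $\Pi G=\sqrt{D/N}\,h$. Then $\mathbb P(\mathcal R)\to1$ and, in probability,*

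$$V\to I,\qquad\lambda'\to\lambda_0,\qquad M\to I_k/k,\qquad\frac1D\sum_{j>m}\|\Pi'u_j\|^2\to0.$$

*Proof.* All limits below are in probability. The law of large numbers gives $V\to I$. Hence $\|\Pi(I-P)\|_F\to0$, and $\mathbb P(\mathcal R)\to1$.

Put $v_j=A_0g_j/\|A_0g_j\|$. We have $\mathbb E[v_jg_j^T]=\lambda_0A_0$ and $\mathbb E\|v_jg_j^T\|_F^2=D$. Since $D/N\to0$, it follows that $\|\operatorname{av}v_jg_j^T-\lambda_0A_0\|_F\to0$. As $\|B'\|_F\le C$ on $\mathcal R$,

$$\lambda'\ge\langle\operatorname{av}v_jg_j^T,B'\rangle\to\lambda_0.$$

Pair (4.1) with $A_0$ and use $\|A_0(I-P)\|_F\to0$. This gives $\operatorname{av}\langle u_j,A_0g_j\rangle-\lambda'\to0$, so

$$0\le\tfrac12\operatorname{av}\|A_0g_j\|\,\|u_j-v_j\|^2\le\operatorname{av}\|A_0g_j\|(1-\langle u_j,v_j\rangle)=\lambda_0-\lambda'+o_{\mathbb P}(1).$$

Therefore $\lambda'\to\lambda_0$ and both averages tend to zero. The limiting fraction of indices with $\|A_0g_j\|\le t$ vanishes as $t\to0$. Hence $\operatorname{av}\|u_j-v_j\|^2\to0$, and $M\to I_k/k$.

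Finally, Lemma 3.4 gives $\|\Pi'B'\|_F\le C\|\Pi'A\|_F\le CD/N$. Apply Lemma 3.6 to the reduced problem with $t=(D/N)^{2/3}$:

$$\sum_{j>m}\|\Pi'u_j\|^2\le n(t)+\frac Nt\|\Pi'B'\|_F^2\|S_t\|=O_{\mathbb P}\big(N(D/N)^{4/3}\big)=o_{\mathbb P}(D).\qquad∎$$

### 4.3 Completing the Proof of Theorem 1.2

For (a), take $m=0$. In the original scale of $\Sigma$, we have $F_N(\hat Q_N)=N\lambda'a\sigma$. Lemma 4.2 gives $F_N(\hat Q_N)/\sqrt D\to s/s_k>1$ in probability. On the other hand, $\max_j\|x_j\|\le(1+o_{\mathbb P}(1))\sqrt D$ because $N\le D^3$. By Lemma 3.1(i), the kernel is trivial with probability tending to one.

For (b), let $m\ge1$ and let $\mathcal E_m$ be the event in Lemma 4.1. The matrix $h=\sqrt{N/D}\,\Pi G$ has density

$$\Big(\frac{D}{2\pi N}\Big)^{km/2}\exp\Big(-\frac{D\|h\|_F^2}{2N}\Big). \tag{4.5}$$

By (4.2),

$$\sqrt{D/N}\,\Pi U=a\lambda'hV^{-1}-\Pi ZV^{-1/2}.$$

Given $\mathcal F$, the columns of $\Pi Z$ are independent with distribution $N(0,M)$. On $\mathcal R$, the displayed matrix therefore has a conditional Gaussian density $f$. Let $\mathbb B$ be the unit ball of $\mathbb R^k$, and for $w=(w_1,\dots,w_m)\in\mathbb B^m$ put $\vartheta(w)=\mathbb P(\mathcal E_m\mid\mathcal F,\Pi U=w)$. On $\mathcal R$,

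$$\mathbb P(\mathcal E_m\mid\mathcal F)=(D/N)^{km/2}\int_{\mathbb B^m}f\big(\sqrt{D/N}\,w\big)\,\vartheta(w)\,dw. \tag{4.6}$$

By (4.4), the integrand is at most $Ce^{-c\|h\|_F^2}$. We find its limit in probability for fixed $h$ and $w$.

Since $a\lambda'\to1/s_k$, Lemma 4.2 gives $f(\sqrt{D/N}\,w)\to\prod_i\phi(h_i/s_k)$. Here $h_i$ are the columns of $h$ and $\phi$ is the density of $N(0,I_k/k)$.

To treat $\vartheta$, apply $\Pi'$ to (4.2). The first term becomes $(N/D)\lambda'a\sigma\,\Pi'GV^{-1}$, and the norm of each of its columns tends to $s/s_k$. For each column $z$ of $Z$, the Gaussian regression formula gives

$$\mathbb E\big[\|\Pi'z\|^2\mid\mathcal F,\Pi Z\big]\le\big(1+\|M^{-1/2}\Pi z\|^2\big)\operatorname{av}\|\Pi'u_j\|^2.$$

Given $\mathcal F$, the condition $\Pi U=w$ fixes $\Pi Z$ at a value that stays bounded on $\mathcal R$. The right side is thus $o_{\mathbb P}(D/N)$ by Lemma 4.2, so the second term of $\Pi'U$ tends to zero. For almost every $w$, we conclude that

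$$\vartheta(w)\to\prod_{i=1}^m\mathbf 1\{\|w_i\|^2<1-s^2/s_k^2\}.$$

Integrate (4.6) against (4.5). Dominated convergence and (4.3) give

$$\Big(\frac ND\Big)^{km}\mathbb P(\mathcal E_m)\to\Big[(2\pi)^{-k/2}\,s_k^k\,\operatorname{vol}(\mathbb B)\Big(1-\frac{s^2}{s_k^2}\Big)^{k/2}\Big]^m=\Big[\frac{(s_k^2-s^2)^{k/2}}{2^{k/2}\,\Gamma(k/2+1)}\Big]^m.$$

By Lemma 3.1(i) and exchangeability, the $m$th factorial moment of $\nu$ is $N(N-1)\cdots(N-m+1)\,\mathbb P(\mathcal E_m)$. This proves (1.6). The Poisson limit follows by the method of factorial moments, and the case $\Lambda\to\infty$ follows from Chebyshev's inequality. ∎

## References

[1] O. Bousquet and A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.*, 2:499–526, 2002.

[2] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214:410–427, 2004.

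[3] M. Coudron and G. Lerman. On the sample complexity of robust PCA. In *NIPS*, pages 3221–3229, 2012.

[4] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA*, 110:14557–14562, 2013.

[5] C. Franks and A. Moitra. Rigorous guarantees for Tyler's M-estimator via quantum expansion. In *COLT*, 2020.

[6] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 18:131–148, 1995.

[7] S. Janson. *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[8] R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46:33–50, 1978.

[9] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015(23):12991–13008, 2015.

[10] L. C. Lau and A. Ramachandran. Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751, 2025.

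[11] G. Lerman and T. Maunu. An overview of robust subspace recovery. *Proc. IEEE*, 106:1380–1410, 2018.

[12] G. Lerman, M. B. McCoy, J. A. Tropp, and T. Zhang. Robust computation of linear models by convex relaxation. *Found. Comput. Math.*, 15:363–410, 2015.

[13] G. Lerman and T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782, 2026.

[14] S. Minsker and N. Strawn. The geometric median and applications to robust mean estimation. arXiv:2307.03111, 2023.

[15] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, pages 210–268. Cambridge Univ. Press, 2012.

[16] T. Zhang and G. Lerman. A novel M-estimator for robust PCA. *J. Mach. Learn. Res.*, 15:749–808, 2014.
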